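# Estimating g-Leakage via Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the accuracy with which the $g$-vulnerability of a system can be estimated from input-output samples. Romanelli, Chatzikokolakis, Palamidessi and Piantanida (CCS 2020) bounded the average error of the estimator that learns a guessing rule on one sample and evaluates it on another. Their proof derives exponential tail bounds from Bernstein's inequality and integrates them over two ranges. We show that the variance of a sample mean and the Cauchy–Schwarz inequality are all the probability that is needed. The proof is self-contained, uses no concentration inequality, and yields the theorem with its stated constants. It also reduces the factor $|\mathcal H|$, the number of candidate rules, to $\sqrt{|\mathcal H|}$.

**Keywords:** $g$-vulnerability estimation; empirical risk maximization; second moments

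## 1 Introduction

How much the outputs of a system reveal about its secrets depends on what the adversary wants to know. The $g$-vulnerability [1] describes the adversary's goal by a gain function, and measures the best expected gain available after the output is seen. Computing it requires the system's channel, which an analyst often does not have.

Romanelli et al. [9] therefore estimate it from samples. They choose the guessing rule that performs best on $m$ training samples, and report its average gain on $n$ fresh validation samples. Their main statistical result [9, Theorem 3.2] bounds the expected error of this estimate for every distribution. The error has two sources: the chosen rule may be suboptimal, and its gain is measured on a finite sample.

Each of the two bounds in [9] is the sum of an exponential term and an error-function term. This form suggests that exponential concentration is needed to prove them. However, each bound is at least as large as the standard deviation of a sample mean (times $|\mathcal H|$ in the training case), for all values of the parameters. Once this is noticed, a computation of second moments proves the theorem.

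### 1.1 Our contribution

- We give a short proof of [9, Theorem 3.2], under the same hypotheses and with the same constants. It relies on none of the intermediate results of [9].
- The proof gives the smaller bounds $\sigma/\sqrt n$ for the validation error and $\sigma\sqrt{|\mathcal H|/m}$ for the training error, where $\sigma^2$ is the largest variance of the gain of a rule.
- For completeness, we also derive the other two theorems of [9], on pre-processing, from a single identity.

### 1.2 Related work

Smith [10] proposed measuring leakage through the probability of guessing the secret in one attempt, and Alvim et al. [1] extended this to general gain functions. Cherubin et al. [5] estimated the former quantity with nearest-neighbor rules. The general case was treated in [9], which contains the only earlier proof of the theorem that we know of. We compare the two proofs in Section 3.3.

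The tools we use are classical. The fact that an empirical optimum is optimistic on average is standard in stochastic programming; see Mak, Morton and Wood [8]. Bounds on an expected maximum in terms of variances were given by Arnold and Groeneveld [2]. The closest result to our training bound is due to Jiao, Han and Weissman [7, Theorem 3]. Using a measure of dependence, they bound the bias of a measurement selected among $N$ by $\sqrt{N-1}$ times the largest standard deviation. We need only the older device, recalled in [7, Section VI.A], of bounding one square by the sum of all the squares. The Gaussian tail estimate in Appendix A is the usual bound on Mills' ratio [6]. What we add is the observation that these elementary facts imply the bounds of [9] in their entire range.

A result similar to the channel pre-processing theorem was obtained earlier by Bordenabe and Smith [3], as noted in [9].

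## 2 Preliminaries

Let $\mathcal X$, $\mathcal Y$ and $\mathcal W$ be finite sets of secrets, observables and guesses, and let $g:\mathcal W\times\mathcal X\to[a,b]$ be a gain function. A prior $\pi$ on $\mathcal X$ and a channel matrix $C$ determine a random pair $(X,Y)$ with distribution $P_{XY}(x,y)=\pi_xC_{xy}$. The posterior $g$-vulnerability is

$$
V_g(\pi,C)=\sum_y\max_w\sum_x\pi_x\,C_{xy}\,g(w,x). \tag{1}
$$

The identity gain $g_{\rm id}$ pays $1$ if the guess equals the secret and $0$ otherwise. It gives the Bayes vulnerability

$$
V_{g_{\rm id}}(\pi,C)=\sum_y\max_x\pi_x\,C_{xy}. \tag{2}
$$

In Section 3 and Appendices A and B the prior does not appear, and $\pi$ is the usual constant. We write $\operatorname{erf}(t)=\frac{2}{\sqrt\pi}\int_0^te^{-u^2}du$, and recall that $\operatorname{erf}(\infty)=1$.

## 3 Learning g-vulnerability: Second-Moment Bounds

This section defines the estimator, states the theorem, and compares our proof with the original one.

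### 3.1 Main definitions

Let $\mathcal H$ be a nonempty set of rules $f:\mathcal Y\to\mathcal W$, and put

$$
V(f)=\mathbb E\,g(f(Y),X),\qquad
V_g=\max_{f\in\mathcal H}V(f),\qquad
\sigma^2=\max_{f\in\mathcal H}\operatorname{Var}\big(g(f(Y),X)\big).
$$

When $\mathcal H$ contains all rules, $V_g$ is the quantity (1).

Draw $m+n$ independent pairs $(X_i,Y_i)$ from $P_{XY}$, where $m,n\ge1$. The first $m$ form the training set and the others form the validation set. The empirical gains on these sets are

$$
\widehat V_m(f)=\frac1m\sum_{i=1}^{m}g(f(Y_i),X_i),\qquad
\widehat V_n(f)=\frac1n\sum_{i=m+1}^{m+n}g(f(Y_i),X_i).
$$

Let $f_m^\star$ maximize $\widehat V_m$ over $\mathcal H$, with ties broken in any way that does not use the validation set. The estimate of $V_g$ is $\widehat V_n(f_m^\star)$.

### 3.2 Bounds on the estimation accuracy

Both bounds of [9] are instances of one expression. For $k,c>0$, define

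$$
B(k,c)=\frac{2c}{k}\exp\Big(-\frac{k\sigma^2}{c}\Big)
+\sqrt{\frac{c\,\sigma^2\pi}{k}}\;
\operatorname{erf}\left(\sigma^2\Big/\sqrt{\frac{c\,\sigma^2\pi}{k}}\right), \tag{3}
$$

where the second term is read as its limit $0$ if $\sigma=0$. The following theorem is proved in Appendix B.

**Theorem 3.1 (Average estimation error).** *Let $\eta=1+(b-a)/3$. For every distribution $P_{XY}$ and all $m,n\ge1$,*

$$
\mathbb E\big|V_g-\widehat V_n(f_m^\star)\big|
\;\le\; V_g-\mathbb E\big[V(f_m^\star)\big]
+\mathbb E\big|V(f_m^\star)-\widehat V_n(f_m^\star)\big|, \tag{4}
$$

*and the two errors on the right satisfy*

$$
\mathbb E\big|V(f_m^\star)-\widehat V_n(f_m^\star)\big|
\;\le\;\frac{\sigma}{\sqrt n}\;\le\;B(n,2\eta), \tag{5}
$$

$$
V_g-\mathbb E\big[V(f_m^\star)\big]
\;\le\;\sigma\sqrt{\frac{|\mathcal H|}{m}}\;\le\;|\mathcal H|\,B\big(m,4(1+\eta)\big). \tag{6}
$$

With the middle terms omitted, (4)–(6) are exactly the three inequalities (14)–(16) of [9, Theorem 3.2]. The statement there also mentions a condition $\sigma^2\le\varepsilon$, in which $\varepsilon$ is the integration variable of its proof. Here all the inequalities hold unconditionally.

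Every gain lies within $(b-a)/2$ of the midpoint of $[a,b]$, so $\sigma\le(b-a)/2$. The theorem therefore gives the distribution-free bound

$$
\mathbb E\big|V_g-\widehat V_n(f_m^\star)\big|
\le\frac{b-a}{2}\left(\sqrt{\frac{|\mathcal H|}{m}}+\frac1{\sqrt n}\right).
$$

The corresponding rates in [9] are $O(|\mathcal H|/\sqrt m)$ and $O(1/\sqrt n)$.

### 3.3 Comparison with the original proof

The proof in [9, Appendices A and B] first bounds the training error by twice a uniform deviation. Bernstein's inequality and a union bound then give tail estimates for the two errors. Each tail is integrated separately below and above $\sigma^2$, which leaves four integrals to estimate.

Our proof needs none of these steps, because it never bounds the probability of an event. Each error takes one application of Cauchy–Schwarz. The only calculus is in Lemma A.1, whose sole purpose is to check that our bounds are smaller than the published ones.

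The new proof also settles a small discrepancy. With $t=\sigma\sqrt{k/c}$, the statement in [9] contains $\operatorname{erf}(t/\sqrt\pi)$, while the calculation in its Appendix B.2 ends with the larger quantity $\operatorname{erf}(t)$. Theorem 3.1 establishes the stronger, stated form.

## 4 From g-vulnerability to Bayes vulnerability

The other two theorems of [9] turn the search for a good rule into a classification problem. As in that paper, assume here that $g\ge0$ and that $\pi_xg(w,x)>0$ for some $w,x$. Let $U(w,y)=\sum_x\pi_xC_{xy}\,g(w,x)$.

*Data pre-processing* uses the prior $\xi$ and the channel $E$ given by

$$
\alpha=\sum_{w,y}U(w,y),\qquad
\xi_w=\frac1\alpha\sum_yU(w,y),\qquad
E_{wy}=\frac{U(w,y)}{\alpha\,\xi_w}.
$$

*Channel pre-processing* uses the prior $\tau$ and the channel $RC$, where

$$
\beta=\sum_{w,x}\pi_xg(w,x),\qquad
\tau_w=\frac1\beta\sum_x\pi_xg(w,x),\qquad
R_{wx}=\frac{\pi_xg(w,x)}{\beta\,\tau_w}.
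$$

A row of $E$ or $R$ whose prior probability is zero may be any distribution.

**Theorem 4.1 (Correctness of pre-processing; [9, Theorems 4.1 and 4.2]).** *For every channel $C$,*

$$
V_g(\pi,C)=\alpha\,V_{g_{\rm id}}(\xi,E)=\beta\,V_{g_{\rm id}}(\tau,RC).
$$

The proof is in Appendix C. It is the calculation that [9] uses for the first equality. We only point out that it gives the second as well, without the trace formulation used there.

## 5 Conclusion

The bounds of [9] on the average estimation error follow from second moments alone, and with a better dependence on the number of rules. Exponential inequalities [4] remain useful for other purposes. They give bounds logarithmic in $|\mathcal H|$, at the price of a term involving the range of $g$. They also underlie the high-probability statements [9, Proposition 3.1 and Corollary 3.4], which we have neither used nor reproved.

## A Auxiliary Result

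**Lemma A.1.** *If $k>0$ and $c\ge1$, then $B(k,c)\ge\sigma/\sqrt k$.*

*Proof.* Put $t=\sigma\sqrt{k/c}$. Comparing integrands gives

$$
2e^{-t^2}=4\int_t^\infty u\,e^{-u^2}du\;\ge\;\frac{2}{\sqrt\pi}\int_t^\infty t\,e^{-u^2}du=t\,\big(1-\operatorname{erf}(t)\big),
$$

$$
\sqrt\pi\,t\operatorname{erf}\big(t/\sqrt\pi\big)=\frac{2t}{\sqrt\pi}\int_0^te^{-u^2/\pi}du\;\ge\;t\operatorname{erf}(t).
$$

By (3), the two left-hand sides add up to $(k/c)\,B(k,c)$, and the right-hand sides add up to $t$. Hence $B(k,c)\ge ct/k=\sigma\sqrt{c/k}\ge\sigma/\sqrt k$. ∎

## B Proof of Theorem 3.1

Since $V(f_m^\star)\le V_g$, inequality (4) is the triangle inequality.

For a fixed rule $f\in\mathcal H$, the average gain over $k$ independent samples has mean $V(f)$ and variance at most $\sigma^2/k$. We use this fact twice, together with the Cauchy–Schwarz inequality $\mathbb E|Z|\le(\mathbb E Z^2)^{1/2}$.

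*Validation error.* Conditionally on $f_m^\star$, the validation samples are still independent with distribution $P_{XY}$. Hence

$$
\mathbb E\big|V(f_m^\star)-\widehat V_n(f_m^\star)\big|
\le\Big(\mathbb E\big[\big(V(f_m^\star)-\widehat V_n(f_m^\star)\big)^2\big]\Big)^{1/2}
\le\frac{\sigma}{\sqrt n}.
$$

*Training error.* Fix $f^\star\in\mathcal H$ with $V(f^\star)=V_g$. Since $f_m^\star$ maximizes $\widehat V_m$, we have $V_g=\mathbb E\big[\widehat V_m(f^\star)\big]\le\mathbb E\big[\widehat V_m(f_m^\star)\big]$. The squared deviation of $f_m^\star$ is at most the sum of the squared deviations of all the rules, so

$$
V_g-\mathbb E\big[V(f_m^\star)\big]
\le\mathbb E\big[\widehat V_m(f_m^\star)-V(f_m^\star)\big]
\le\Big(\sum_{f\in\mathcal H}\mathbb E\big[\big(\widehat V_m(f)-V(f)\big)^2\big]\Big)^{1/2}
\le\sigma\sqrt{\frac{|\mathcal H|}{m}}.
$$

The remaining inequalities in (5) and (6) follow from Lemma A.1, because $\eta\ge1$ and $\sqrt{|\mathcal H|}\le|\mathcal H|$. ∎

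## C Proof of Theorem 4.1

By the definitions, for all $w$ and $y$,

$$
U(w,y)=\alpha\,\xi_wE_{wy}=\beta\,\tau_w(RC)_{wy}.
$$

This includes the rows with $\xi_w=0$ or $\tau_w=0$, where $U(w,y)=0$ because $g\ge0$. Take the maximum over $w$, sum over $y$, and apply (1) and (2). ∎
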